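# Minimax Programs with a Fixed Number of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax program, as defined by Tucker and Hu, is a covering linear program in which each constraint takes a maximum in place of a sum. We study programs with $m$ constraints, a fixed number $d$ of variables, and an arbitrary matrix. This problem is equivalent to finding a largest empty anchored box, for which the best published running time is about $m^{5d/12}$. We give a deterministic algorithm that takes $O(m^{5d/16+\log_2 d+1})$ time. It is a dynamic program that applies only minimum and addition to the costs. We also prove that, for all sufficiently large $d$, dynamic programs of this kind, that is, $(\min,+)$ circuits, need $\Omega(m^{(1/4+c)d})$ operations in the worst case, where $c>0$ is an absolute constant.

## 1 Introduction

A linear program with a fixed number of variables can be solved in time linear in the number of constraints [14]. Tucker and Hu [16] introduced minimax programs as a counterpart of linear programs for resources whose effects do not add. They showed that the general problem is NP-complete, and they solved it quickly when the columns are bitonic. Here we leave the columns arbitrary and fix their number $d$.

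The question is then how the exponent of $m$ grows with $d$. For an equivalent geometric problem, Chan [4] obtained the exponent $d/3+\lfloor d/2\rfloor/6$. The term $d/3$ is the price of a space partition, which his method pays before solving any subproblem. Gorbachev and Künnemann [8] asked whether this algorithm can be improved, and whether a lower bound above $m^{d/4}$ can be proved for any $d$.

We answer the first question for large $d$, and the second in the model of $(\min,+)$ circuits. Our algorithm has exponent $5d/16+\log_2 d+1$ (Theorem 9). This is smaller than Chan's exponent for $d\ge70$, and smaller than $d/3$ for $d\ge480$. Our lower bound has exponent $(1/4+c)d$ (Theorem 14). It uses no complexity hypothesis, but it does not apply to arbitrary algorithms. For large $d$, the best exponent attainable by these circuits is therefore separated from both $d/4$ and $d/3$ by a multiple of $d$. We do not determine it exactly, and our constant $c$ is very small.

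Section 2 relates the problem to earlier work and develops the algorithm. Section 3 proves the lower bound. Section 4 applies the algorithm to empty boxes.

## 2 Minimax Programs in Fixed Dimension

In the standard form of [16], one minimizes $\sum_j x_j$ subject to $x\ge0$ and $\max_j a_{ij}x_j\ge1$ for $i=1,\dots,m$, where $a_{ij}\ge0$. In terms of the cost matrix $w_{ij}=1/a_{ij}$, row $i$ is the *clause*

$$(x_1\ge w_{i1})\ \vee\ \cdots\ \vee\ (x_d\ge w_{id}). \tag{1}$$

The individual inequalities are its *literals*, and the numbers $w_{ij}$ are their *thresholds*. For example, the rows $(3,2,\infty)$, $(4,\infty,3)$ and $(1,5,2)$ are satisfied by $(0,2,3)$ at cost 5, and by $(4,0,0)$ at the optimal cost 4.

Each variable need only take the value 0 or a finite value from its column. We therefore work with a *ranked program*. Variable $x_j$ ranges over an ordered set $D_j$ of at most $m+1$ values and has a cost function $h_j:D_j\to\mathbb R\cup\{\infty\}$. The task is to minimize $\sum_j h_j(x_j)$ subject to $m$ clauses (1). Conversely, a ranked program with finite, positive, increasing costs can be put in standard form: replace each threshold by its cost, and add one row per variable to enforce its least cost.

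Throughout, $d\ge2$ is fixed, and additions and comparisons take unit time. The notation $\tilde O$ hides powers of $\log m$. Hidden constants and powers may depend on $d$. A *box* is a product of intervals, called its *sides*. A family of boxes is *separated* if any two members have disjoint sides in every coordinate.

### 2.1 Relation to Other Problems

Let $p_1,\dots,p_m$ be points of $(0,1)^d$. The anchored box $\prod_j(0,z_j)$, with $0<z_j\le1$, misses $p_i$ exactly when $z_j\le p_{ij}$ for some $j$. Putting $x_j=-\log z_j$ and $w_{ij}=-\log p_{ij}$ shows that maximizing the volume of an empty anchored box is the same as solving a minimax program.

Each clause forbids an orthant. Bringmann [2] and Chan [3] computed the volume of a union of orthants in about $m^{d/3}$ time. They use the partition of Overmars and Yap [15] to reach cells in which every clause has at most two literals, and they handle those cells with the help of subtraction. Chan's optimization algorithm [4] uses the same partition and spends about $m^{d/12}$ time per cell.

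On the negative side, the empty box problems are W[1]-hard in the dimension [7]. The 3-uniform hyperclique hypothesis gives an exponent of at least $d/6+\Omega(\sqrt d)$ for anchored boxes [8].

We stop the partition earlier, at $O(m^{d/4})$ cells, so clauses with three literals survive. The main work is to solve such a cell in $m^{d/16+O(\log d)}$ time. To do so, we divide the variables into two groups, list the possibilities for each group, and match the lists. Matching two lists is the device of Horowitz and Sahni [10]. The difficulty is to find a division for which both lists are short.

### 2.2 A Fast Special Case

Suppose first that every clause has two literals. The clauses on a pair of variables define an upward closed set of pairs, called a *staircase*. After tabulating its boundary we can test membership in constant time. We regard the staircases as the edges of a graph on the variables.

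Let $K$ be a connected component with at least two variables, and fix a spanning tree of $K$. Suppose each domain has been divided into intervals called *slabs*. The following procedure acts on a box $B=\prod_{j\in K}I_j$. It is similar in spirit to the dynamic program of Guillemot and Marx [9], in that only connected subproblems are pursued.

SPLIT($B$):

1. If $B$ is empty, stop. If every side lies within one slab, output $B$ as *final* and stop.
2. Choose a side containing the most slab boundaries. Cut it at the median boundary into a lower part $I_j^-$ and an upper part $I_j^+$.
3. Traverse the tree outward from that variable. On passing from $j$ to $k$, let $I_k^+$ be the values in $I_k$ that the staircase allows with some value of $I_j^-$. Let $I_k^-=I_k\setminus I_k^+$.
4. Consider the subbox given by each choice of signs. If some tree edge has signs $(-,-)$, discard it. Otherwise, if some tree edge has signs $(+,+)$, output it as *relaxed*. Otherwise apply SPLIT to it.

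**Lemma 1** *Apply* SPLIT *to a separated family of $p$ boxes whose sides have total length $N$ and contain $s$ slab boundaries. The output boxes cover all points of the input boxes that satisfy the staircases. They form $O(\log(s+2))$ separated families of at most $p+s$ boxes each. One family consists of the final boxes. For each other family, some one staircase holds throughout all its boxes. The time is $O(N\log(s+2))$.*

**Proof.** By upward closure, $I_k^+$ is an upper interval of $I_k$. The staircase contains $I_j^+\times I_k^+$ and misses $I_j^-\times I_k^-$. This justifies discarding and relaxing.

Only the two alternating sign patterns cause recursive calls, and they differ in every coordinate. Hence the calls at any one depth form a separated family, and so do the final boxes. Group the relaxed boxes by depth and sign pattern.

Each call that cuts uses up a slab boundary, so there are at most $s$ such calls. The number of boundaries in a child is at most $1-1/(2|K|)$ times the number in its parent. The depth is thus $O(\log(s+2))$, and each depth takes $O(N)$ time. ∎

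**Lemma 2** *The minimum cost subject to tabulated staircases, in a box of total side length $N$, can be found in $\tilde O(N)$ time.*

**Proof.** Use induction on the number of staircases. The optima of different components add, and an isolated variable is trivial. For a larger component, make each value a slab and apply Lemma 1. The final boxes are points, which we test directly. Each other family has total side length at most $N$ and needs one staircase fewer. ∎

### 2.3 Reduction to Tables

We return to general clauses and put $r=\lceil m^{1/4}\rceil$. A literal is *undecided* in a box if it is true at some points and false at others. The next lemma is the Overmars–Yap partition, in the form used in [3, 4].

**Lemma 3** *In $\tilde O(mr^d)$ time the domain can be partitioned into $O(r^d)$ boxes, called cells. In each cell, no clause has more than three undecided literals, and only $O(r)$ clauses have three.*

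**Proof.** Cut the coordinates in order. For a box in the coordinates already cut, let $R_k$ be the set of clauses with at least $k$ undecided literals there. We maintain $|R_k|=O(m/r^k)$ for $0\le k\le3$, and $R_4=\emptyset$.

Cut the next coordinate just below every threshold of $R_3$. For $k=0,1,2$, also cut just below every $\lceil |R_k|/r\rceil$-th threshold of $R_k$ in sorted order. This gives $O(r)$ intervals. In each of them, at most $|R_k|/r$ members of $R_k$ gain an undecided literal, and no member of $R_3$ does. ∎

Fix a cell. Delete the clauses that hold throughout it and the literals that fail throughout it. Discard the cell if a clause becomes empty, and use clauses with one literal to shrink the domains. What remains is a set of staircases and $O(r)$ clauses with three literals.

The staircases may have far more than $r$ steps, so we compress them. A *link* on two variables is a constraint requiring them to lie in some member of a separated family of $O(r)$ rectangles.

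**Lemma 4** *In $\tilde O(m)$ time the program in a cell can be replaced by $\tilde O(1)$ programs, the least of whose optima is its optimum. Each has $O(r)$ values per variable. Its constraints are $O(1)$ links and $O(r)$ clauses on triples of variables.*

**Proof.** Form slabs by cutting at the thresholds of the three-literal clauses. There are $O(r)$ slabs.

We maintain a collection of *states*. A state has a graph of staircases, a set of links, and a separated family of boxes for each component of the graph. It represents the points that satisfy its staircases and links and lie in one box of each family. We begin with one state having all the staircases, no links, and one box per component.

Take a component $K$ that has at least two variables and is not yet marked *frozen*. Apply SPLIT to its family. Replace the state by one state for each output family, as follows.

- For each edge of the spanning tree, add a link saying that its two variables lie in the same box of the output family.
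- If the boxes are final, give them to $K$ and freeze $K$.
- Otherwise delete the staircase that holds throughout them. Give each resulting component the projections of these boxes.

The union of the represented sets is unchanged. Every step deletes an edge or freezes a component, so each state results from $O(1)$ steps. By Lemma 1 we end with $\tilde O(1)$ states, and every family has $O(r)$ boxes.

Convert each remaining state to a program. The new values of an isolated variable are the nonempty intersections of its intervals with its slabs. Each costs the minimum of $h_j$ over it. The new values of a variable in a frozen component are its sides of the final boxes. For each final box, compute the optimum subject to the component's staircases by Lemma 2. Charge that amount to one side of the box and zero to the others.

Boxes only shrink during the process. Every link and every three-literal clause is therefore constant on a product of new values, and retains its form on the new ordered domains. If such a product satisfies the links, its new cost is the least cost of a represented point in it. ∎

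Pad each new domain to a power of two with top values of infinite cost. A *dyadic interval* is one obtained from the domain by repeated halving.

A *table* on two or three variables is a set of boxes with dyadic sides, all of the same shape, no two of which differ in exactly one side. Thus any one side is determined by the others. A point satisfies the table if it lies in one of these boxes. The *degree* $\deg_T(j)$ is the largest number of boxes of $T$ sharing their side in coordinate $j$.

**Lemma 5** *There is a number $Q=O(r)$, with $Q\ge2$, for which the following holds. Each link, and each set defined by the clauses on a triple, is a union of $\tilde O(1)$ tables of at most $Q$ boxes. Each table satisfies*

$$\deg_T(k)\deg_T(l)\le Q\qquad(k\ne l). \tag{2}$$

*The tables can be found in $\tilde O(m)$ time.*

**Proof.** Every interval is a union of dyadic intervals, at most two of each length. For a link, label these pieces by their length and by whether they are the first or second of that length. Each pair of labels gives a table with at most one box from each rectangle. Its degrees are 1.

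Now let $F$ be defined by $s=O(r)$ clauses on a triple. We claim that $F$ has at most $2s+1$ minimal points. Sweep the third coordinate downward, inserting clauses one at a time as their third literals fail. Each insertion creates at most two new minimal points of the planar section. Every minimal point of $F$ is minimal in its section, and no two have the same projection. This proves the claim.

For each shape, take the dyadic boxes of that shape inside $F$ whose lower corners are minimal among such boxes. They form an antichain, and hence a table. Each lower corner is obtained by rounding up a minimal point of $F$, so the table has at most $2s+1$ boxes. Exhaustive search finds it in $O(r^4)=O(m)$ time.

These tables cover $F$. Given $x\in F$, choose an inclusion-maximal dyadic box $B$ with $x\in B\subseteq F$. A side that is not the whole domain must be the upper half of its parent, since otherwise doubling it would preserve the lower corner. Moving that side one step down must take the box outside $F$, since otherwise it could again be doubled. By upward closure, $B$ is minimal among the boxes of its shape inside $F$.

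Finally we subdivide each table $T$ on a triple. For each box and coordinate, count the boxes of $T$ sharing that side, and round the count down to a power of two. Group the boxes by their three rounded counts. If a group has rounded count $2^i$ at $k$, its degree at $k$ is less than $2^{i+1}$, and it has at most $|T|/2^i$ different sides at $k$. Two sides determine the third, so its degree at $l$ is at most $|T|/2^i$. This gives (2) whenever $Q\ge2|T|$. ∎

Choosing one nonempty table for each constraint, in all possible ways, leaves $\tilde O(1)$ programs per cell. Each is constrained by $O(1)$ tables.

### 2.4 Dividing the Variables

Consider one of these programs. Variables in no table can be minimized separately. For every other variable $j$, choose a table $T(j)$ whose sides in coordinate $j$ are shortest. All constraints depend on $x_j$ only through the dyadic interval $I_j$ of that length containing it. We take $I_j$ as the variable, with cost $\min_{v\in I_j}h_j(v)$.

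Define a weighted digraph $G$ on these variables. If $T(j)$ is on $\{j,k,l\}$, put $\theta=\log_Q\deg_{T(j)}(k)$. Draw an arc $j\to k$ of weight $1-\theta$ and an arc $j\to l$ of weight $\theta$. If $T(j)$ is on $\{j,k\}$, draw two arcs $j\to k$ of weight $1/2$. Every vertex now has two outgoing arcs of total weight 1, and there are no loops.

The weights have the following meaning.

> (∗) If the intervals are known at the heads of some arcs leaving $j$, of total weight $s$, then $T(j)$ leaves at most $Q^{1-s}$ candidates for $I_j$.

For no arcs this is the size bound. For one arc it follows from (2), or from the degrees being 1. For both arcs it holds because one side is determined by the others.

We want to order two groups of variables so that much of the weight points backward within each group. A *skeleton* is a partition of the vertices into *blocks*, together with some arcs between distinct blocks, called *exits*. At most one exit leaves each block, and the exits form no directed cycle on the blocks. The *credit* of a skeleton is the weight of its exits plus half the weight of the arcs inside its blocks.

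A *sink component* is a strongly connected component that no arc leaves. A *tight set* is a nonempty set, disjoint from the sink components, that exactly one arc leaves.

We use Edmonds' branching theorem [5] in the following form. Let $R_1,R_2$ be nonempty vertex sets of a digraph. Suppose that every nonempty set $X$ is left by at least as many arcs as there are indices $i$ with $X\cap R_i=\emptyset$. Then there are disjoint acyclic arc sets $B_1,B_2$ such that $B_i$ has exactly one arc out of each vertex outside $R_i$, and none out of a vertex of $R_i$.

**Lemma 6** *A loopless digraph with nonnegative weights and outdegrees at most two has a skeleton whose credit is at least half the total weight. Each block is a sink component, a minimal tight set, or a single vertex.*

**Proof.** Write $\delta(X)$ for the number of arcs leaving $X$. A nonempty set disjoint from the sink components has $\delta(X)\ge1$. If tight sets $X,Y$ intersect, then

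$$\delta(X\cap Y)+\delta(X\cup Y)\le\delta(X)+\delta(Y)=2,$$

so $X\cap Y$ is tight. Minimal tight sets are therefore disjoint.

Take the sink components, the minimal tight sets and the remaining single vertices as blocks, and contract them. Let $R_1$ be the sink blocks, and let $R_2$ be the sink blocks together with the tight blocks. A nonempty set missing $R_1$ is left by at least one arc. A nonempty set missing $R_2$ is left by at least two, since it contains no minimal tight set.

Edmonds' theorem supplies $B_1$ and $B_2$. Together they use the one arc leaving each tight block and both arcs leaving each remaining vertex. Thus they contain all arcs between blocks. Let the heavier one be the set of exits. ∎

**Lemma 7** *The vertices of $G$ can be partitioned into sets $C,L,R$, with $|C|\le3(1+\log_2d)$, and $L$ and $R$ can be ordered, so that*

$$\sum_{j\in L}(1-s_j)\le\frac d4,\qquad \sum_{j\in R}(1-s_j)\le\frac d4.$$

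*Here $s_j$ is the weight of the arcs from $j$ to $C$ or to earlier vertices of its own set.*

**Proof.** We maintain a skeleton on the vertices outside $C$, whose exits may also end in $C$. The *price* of a collection of blocks is their number of vertices minus their credit. Prices are nonnegative. Initially $C$ is empty, and Lemma 6 gives total price at most $d/2$.

It suffices to distribute the blocks between $L$ and $R$ so that each has price at most $d/4$ and no exit joins the two. We can then order the blocks so that exits point backward or into $C$. Within a block, either an arbitrary order or its reverse sends at least half the internal weight backward.

*Opening a block.* A single vertex is opened by moving it to $C$. Every larger block $S$ that arises is left by at most one arc of $G$. Let $v$ be the tail of that arc, or any vertex of $S$ if there is none. Move $v$ to $C$ and drop the exit of $S$, if any. Let $G_S$ be the digraph on $S$ consisting of all arcs out of vertices of $S-v$. Apply Lemma 6 to $G_S$, and replace $S$ by the resulting blocks and exits, omitting the block $\{v\}$.

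No cycle of exits is created. The old price of $S$ was at least $(|S|-1)/2$, and the new price is at most that. The total price therefore does not increase.

If $S$ is a sink component, every vertex reaches $v$ in $G_S$. The new blocks are then minimal tight sets or single vertices. If $S$ is a minimal tight set, every nonempty subset of $S-v$ is left by at least two arcs. The new blocks are then single vertices. Hence a nested sequence of openings has length at most three.

*Distributing the blocks.* Ignoring exits into $C$, the undistributed blocks form trees. While some tree fits into $L$ or $R$ without raising its price above $d/4$, put it there. At most one tree remains. Otherwise, adding one remaining tree to $L$ and another to $R$ would show that the total price exceeds $d/2$.

Suppose the remaining tree has $n$ vertices. Call a block *heavy* if it and the blocks whose exit paths lead to it contain more than $n/2$ vertices. The heavy blocks form a directed path. Open the first of them. Afterward, only blocks created by this opening can be heavy. Repeating the operation, we remove all heavy blocks in at most three openings. Every remaining tree then has at most $n/2$ vertices.

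Resume distributing trees. After at most $1+\log_2d$ rounds of openings, none remains. ∎

### 2.5 Correctness and Complexity

Since $d$ is fixed, a division as in Lemma 7 can be found by exhaustive search. We use it as follows.

MATCH: For each choice of candidate intervals for the variables of $C$, do the following.

1. List the candidate assignments to $L$ in its given order, using (∗). Do the same for $R$.
2. Remove assignments that violate a table contained in $L\cup C$ or in $R\cup C$.
3. For each table meeting both $L$ and $R$, choose a group containing exactly one of its variables, say $j$. An assignment to that group records the dyadic interval containing $I_j$ that has the table's side length. An assignment to the other group records the side at $j$ that the table requires. It is removed if there is no such side.
4. Sort both lists by their records. For each common record, add the least cost in one list, the least cost in the other, and the cost of $C$.

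Return the least sum found.

**Lemma 8** MATCH *solves a program constrained by the chosen tables in $\tilde O(Q^{d/4+3+3\log_2d})$ time.*

**Proof.** A table has at most three variables, so the choice in step 3 is possible. Its other variables lie in the other group or in $C$, and they determine at most one side at $j$. Two surviving assignments therefore satisfy all tables exactly when their records agree.

There are at most $Q^{|C|}$ choices for $C$. By (∗) and Lemma 7, each list has at most $Q^{d/4}$ members at every stage of its construction. Candidates and records are found by searching sorted copies of the tables. ∎

**Theorem 9** *For every fixed $d\ge2$, a minimax program with $m$ constraints and $d$ variables can be solved deterministically in $O(m^{5d/16+\log_2d+1})$ time. The same holds for ranked programs with arbitrary costs.*

**Proof.** Lemmas 3, 4, 5 and 8 find the optimum in time

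$$\tilde O\!\left(r^d\left(m+r^{d/4+3+3\log_2d}\right)\right)=\tilde O\!\left(m^{5d/16+\frac34(1+\log_2d)}\right).$$

The stated bound absorbs the logarithms. Tracing back the minima gives an optimal solution. ∎

## 3 A Lower Bound for Dynamic Programming

### 3.1 Circuits

Fix the domains and clauses of a ranked program. A *$(\min,+)$ circuit* has the costs $h_j(v)$ and arbitrary constants as inputs. Each other gate takes the minimum or the sum of two earlier values. The circuit *solves* the program if it outputs the optimum whenever all $h_j$ are finite, positive and strictly increasing. It may depend on the clauses in any way, and we do not charge for constructing it.

This models a dynamic program that inspects the order of the entries in each column and then only adds costs and takes minima. The shortest path method of [16] can be written in this form. So can the algorithm of Section 2, since its boxes, tables and lists do not depend on the costs. Theorem 9 therefore also bounds circuit size.

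Our proof uses the lower envelope method of Jerrum and Snir [11]. It also turns parse trees into tree decompositions, as Komarath, Pandey and Rahul [12] do for homomorphism polynomials. Representing a number by two opposed variables and constraining its prefixes follows [7, 8]. That representation accounts for the exponent $d/4$. We exceed it by tying the low digits of the two opposed variables to the two ends of an edge in an expander.

### 3.2 The Hard Programs

Put $\varepsilon=1/1000$. Fix a sufficiently large constant $\Delta\ge11/\varepsilon$. For every large even $b$, there is a $\Delta$-regular graph $H$ with $b$ vertices and $a=\Delta b/2$ edges such that

$$\text{every set of }\alpha b\text{ vertices spans between }(\alpha^2-\varepsilon)a\text{ and }(\alpha^2+\varepsilon)a\text{ edges.} \tag{3}$$

Indeed, the expander mixing lemma [1] gives (3) when all nontrivial eigenvalues have absolute value at most $\varepsilon\Delta$. In a random regular graph they are at most $2\sqrt{\Delta-1}+1$ in absolute value with high probability [6].

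We call the vertices of $H$ *sites*. Applying (3) to two sets and to their union gives

$$\text{disjoint sets of at least }0.05b\text{ sites each are joined by at least }2\varepsilon a\text{ edges.} \tag{4}$$

Let $k=10\Delta$, let $q$ be a large integer, and put $P=q^{4k}$ and $N=q^{6k}$. Write $[n]=\{0,\dots,n-1\}$. Each site $v$ has a variable $y_v\in[P]$. Each edge $e=vw$ has two variables

$$x_e=PX_e+t_e,\qquad x'_e=PX'_e+t'_e,\qquad X_e,X'_e\in[N],\quad t_e,t'_e\in[P].$$

There are $2a+b$ variables. Call an assignment *consistent* if, for every $e=vw$,

$$X_e+X'_e=N-1,\qquad t_e+y_v=t'_e+y_w=P-1.$$

A consistent assignment is specified by freely choosing all $X_e$ and $y_v$. We read $X_e$ as a string of $6k$ digits in base $q$.

For each edge $e=vw$, each $u\in[N]$ and each $z\in[P]$, include the clauses

$$x_e\ge P(u+1)\ \vee\ x'_e\ge P(N-1-u), \tag{5}$$

$$x_e\ge Pu+z+1\ \vee\ x'_e\ge P(N-u)\ \vee\ y_v\ge P-1-z. \tag{6}$$

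Also include (6) with $x_e,x'_e$ exchanged and with $w$ in place of $v$. A threshold beyond the domain is read as $\infty$. Comparing $X_e$ with $u$, or $X'_e$ with $u$ for the exchanged clauses, shows that every consistent assignment satisfies all these clauses.

For each pair of distinct edges $e,f$ and each $\ell$ with $4k\le\ell\le6k$, choose a relation between the prefixes of $X_e$ of length $\ell$ and the prefixes of $X_f$ of length $10k-\ell$. A prefix of $X_e$ specifies an interval $u_1\le X_e\le u_2$. For a consistent assignment, the failure of this condition is expressed by

$$x_e\ge P(u_2+1)\ \vee\ x'_e\ge P(N-u_1).$$

Thus one clause with four literals forbids a given pair of prefixes. Include such a clause for every pair outside the relation. The whole program has $O(q^{10k})$ clauses.

Let $\Sigma$ be the set of consistent feasible assignments, and put $\tau=\lceil20k\log_2q\rceil$.

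**Lemma 10** *For large $q$, the relations can be chosen so that:*

1. *$\Sigma$ contains a fraction $\Omega(1)$ of the consistent assignments.*
2. *No relation contains a product of two sets of $\tau$ prefixes each.*
3. *$\Sigma$ is the set of optimal solutions for some positive, strictly increasing costs $h^0$.*

**Proof.** Put each pair into each relation independently with probability $1/2$. A consistent assignment survives with some probability $p>0$ that does not depend on $q$. Hence a fraction of at least $p/2$ survives with probability at least $p/2$. The probability that a given relation violates part 2 is at most $q^{10k\tau}2^{-\tau^2}\le2^{-\tau^2/2}$, which tends to zero. Parts 1 and 2 can therefore hold together.

Give $x_e$ the cost $2PX_e+t_e+1$, and treat $x'_e$ likewise. Give $y_v$ the cost $\Delta y_v+1$. Up to a constant, the total cost is

$$\sum_{e=vw}\bigl[\,2P(X_e+X'_e)+(t_e+y_v)+(t'_e+y_w)\,\bigr].$$

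In a feasible assignment, (5) forces $X_e+X'_e\ge N-1$. If this inequality is strict, the bracket is at least $2PN$. Otherwise (6) forces $t_e+y_v\ge P-1$ and $t'_e+y_w\ge P-1$. Each bracket is thus at least $2PN-2$, and equality holds in all of them exactly for consistent assignments. ∎

### 3.3 The Interaction Graph

Define a vertex-weighted graph $\Gamma$. Its vertices are the sites, each of weight $4k$, and the *digits* $(e,i)$ for edges $e$ of $H$ and $1\le i\le6k$, each of weight 1. Join

- any two digits of the same edge;
- each digit of an edge to both ends of that edge;
- digits $(e,i)$ and $(f,i')$ of different edges whenever $i+i'\le10k$.

Below, "edge" always means an edge of $H$.

A *tree decomposition* of $\Gamma$ is a tree whose nodes carry vertex sets called *bags*. Adjacent vertices must share a bag, and the bags containing any one vertex must form a nonempty subtree. Every clique is contained in some bag.

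**Lemma 11** *Every tree decomposition of $\Gamma$ has a bag of weight at least $5ka+2.55kb$.*

**Proof.** The digits with $i\le5k$ form a clique. Root the tree at a bag containing them. Call a vertex set *big* if it is connected and contains a digit of more than $a/2$ edges. Choose a deepest bag $S$ for which some big set $K$ occurs only in $S$ and its descendants. The root qualifies, so $S$ exists.

Each component of $\Gamma-S$ is either *lower*, occurring only in proper descendants of $S$, or *upper*, occurring only outside the subtree of $S$. We use four facts.

- No lower component is big, by the choice of $S$.
- No upper component meets or is adjacent to $K$. It therefore contains digits of fewer than $a/2$ edges.
- No lower component contains a digit with $i\le5k$.
- Every digit with $i\le4k$ belongs to $S$. Such a digit is in the root bag, and it is equal or adjacent to a digit of $K$.

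Let $\rho_e$ be the number of consecutive leading digits of $e$ that lie in $S$. Then $4k\le\rho_e\le6k$. Call $e$ *full* if $\rho_e=6k$, and let $\phi$ be the number of full edges. Put $\sigma=\max(0,\,5k-\min_e\rho_e)$, so that $0\le\sigma\le k$.

Suppose $\sigma>0$. Choose an edge $e$ with least $\rho_e$, and let $U$ be the component containing $(e,\rho_e+1)$. It is upper, so the number $a_U$ of edges with a digit in $U$ is less than $a/2$. If an edge $f$ is not full and has no digit in $U$, then $(f,\rho_f+1)$ is not adjacent to $(e,\rho_e+1)$. This gives $\rho_f\ge5k+\sigma-1$. Summing over all edges,

$$\sum_e\rho_e\ \ge\ 5ka-a+\sigma(a-2a_U)+(k-\sigma)\phi. \tag{7}$$

If $\sigma=0$, then (7) holds directly, with the term involving $U$ omitted.

Assume that $S$ has weight less than $5ka+2.55kb$. Since $a=0.05kb$, this number equals $5ka-a+2.6kb$. By (7), $S$ contains fewer than $0.65b$ sites, and

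$$\sigma(a-2a_U)+(k-\sigma)\phi<2.6kb\le\varepsilon ka/2. \tag{8}$$

*Case 1: $\sigma\le k/2$.* By (8), $\phi<\varepsilon a$. An edge whose ends lie in different components of $\Gamma-S$ is full.

More than $0.35b$ sites lie outside $S$. Suppose every component had fewer than $0.3b$ sites. We could then group the components into two classes with at least $0.05b$ sites each: take one component of at least that size if there is one, and otherwise accumulate small components. By (4), this contradicts $\phi<\varepsilon a$.

Some component therefore has at least $0.3b$ sites. By (3), at least $(0.51-\varepsilon)a$ edges have an end in it. All but the full ones have a digit in it. The component is big, which the first two facts rule out.

*Case 2: $\sigma>k/2$.* By (8), $a_U>(1-\varepsilon)a/2$. No edge has digits in both $U$ and $K$. Hence fewer than $\varepsilon a/2$ edges have a digit in neither.

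Let $A$ be the sites in $U$, and let $B$ be the sites in neither $U$ nor $S$. An edge with a digit in $K$ has no end in $A$. An edge with a digit in $U$ has no end in $B$. Each kind numbers more than $(1-\varepsilon)a/2$, so (3) gives $|A|,|B|\le0.3b$. Since $|A|+|B|>0.35b$, both sets have more than $0.05b$ sites.

By (4), at least $2\varepsilon a$ edges join $A$ to $B$. None has a digit in $K$ or in $U$. This is again a contradiction. ∎

### 3.4 Counting the Gates

A *parse tree* of a gate is obtained by unfolding the circuit below it, keeping both inputs of each addition and one input of each minimum. Its *monomial* is the multiset of cost inputs at its leaves. We identify an assignment $x$ with the set of inputs $\{h_j(x_j)\}$.

**Lemma 12** *A circuit solving the program of Lemma 10 can be pruned so that the monomials of its output are exactly the members of $\Sigma$.*

**Proof.** Evaluate the circuit at $h^0$. At each minimum, delete an input wire that does not attain the minimum. Then delete gates that no longer lead to the output. By continuity, the output is unchanged in a neighborhood of $h^0$. All remaining parse trees of the output have the same value at $h^0$.

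For every sufficiently small vector $\xi$, the costs $h^0+\xi$ are still positive and strictly increasing. Comparing the output with the optimum gives

$$\min_{\mu}\langle\mu,\xi\rangle=\min_{x\in\Sigma}\langle x,\xi\rangle,$$

where $\mu$ ranges over the output monomials and multisets are read as incidence vectors. By homogeneity this holds for all $\xi$, so the two sets have the same convex hull. The monomials are integer vectors, and the only integer points of a 0/1 polytope are its vertices. The sets are therefore equal. ∎

In the pruned circuit, let $A_g$ be the set of monomials of gate $g$. In a parse tree of the output, the part below an occurrence of $g$ can be replaced by any parse tree of $g$. The result again belongs to $\Sigma$. All members of $A_g$ consequently assign the same set $V_g$ of variables. Replacements at incomparable nodes can be made independently.

The *value* of a site $v$ is $y_v$, and the value of a digit $(e,i)$ is the prefix of $X_e$ of length $i$. For $e=vw$, say that $x_e$ *carries* $v$ and the digits of $e$, and that $x'_e$ carries $w$ and the digits of $e$. The variable $y_v$ carries $v$. In a consistent assignment, each variable determines the values of the vertices it carries.

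A vertex of $\Gamma$ is *free* at $g$ if it has a carrier in $V_g$ and takes at least $\tau$ values on $A_g$. All its carriers then lie in $V_g$, since a carrier outside would fix its value under replacement.

**Lemma 13** *Given a parse tree of the output, put into the bag of each node*

- *the vertices that are free there but at none of its children, and*
- *the vertices that are not free there but have a neighbor that is.*

*These bags form a tree decomposition of $\Gamma$. For a fixed gate $g$ and vertex $z$, fewer than $2\tau$ values of $z$ occur among all parse trees that have $z$ in the bag of an occurrence of $g$.*

**Proof.** A vertex free at a node is free at its parent. No vertex is free at a leaf. Every vertex is free at the root, since by part 1 of Lemma 10 it takes $\Omega(q)$ values on $\Sigma$.

Two equal or adjacent vertices cannot be free at incomparable nodes. If they have a common carrier, it would be assigned below both nodes. Otherwise they are digits $(e,i)$ and $(f,i')$ with $e\ne f$ and $i+i'\le10k$. Take $\ell=\max(i,4k)$, so that $i\le\ell$ and $i'\le10k-\ell$. Independent replacements would put a product of two sets of $\tau$ prefixes into the corresponding relation, contrary to Lemma 10.

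Each vertex $z$ thus has a unique lowest node $n(z)$ at which it is free, and these nodes are comparable for adjacent vertices. Both vertices belong to the bag of the lower node. The bags containing $z$ are that of $n(z)$ and those of its descendants at which some neighbor of $z$ is free. They form a subtree. This proves the first assertion.

For the second, suppose $z$ is free at $g$ but not at its children in the parse tree. Some child has a carrier of $z$ and allows it fewer than $\tau$ values. The gate has at most two inputs, which gives the bound.

Suppose instead that $z$ is not free at $g$ but has a free neighbor. If $z$ has a carrier in $V_g$, it takes fewer than $\tau$ values. If not, the two vertices are digits of different edges. Every value of $z$ occurring in a parse tree through $g$ can then be combined with every member of $A_g$. Part 2 of Lemma 10 again allows fewer than $\tau$ values. ∎

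**Theorem 14** *There is an absolute constant $c>0$ with the following property. For every sufficiently large fixed $d$ and all large $m$, some ranked program with $d$ variables and $m$ clauses requires $(\min,+)$ circuits of size $\Omega(m^{(1/4+c)d})$.*

**Proof.** Take the program of Lemma 10 and prune a circuit for it by Lemma 12. The number of consistent assignments is $q^W$, where $W=6ka+4kb$ is the total weight of $\Gamma$. Put $\omega=5ka+2.55kb$.

Choose a parse tree for each member of $\Sigma$. By Lemmas 11 and 13, it has an occurrence of some gate $g$ whose bag $S$ has weight at least $\omega$. Charge the assignment to the pair $(g,S)$.

Among the assignments charged to one pair, each site and each digit in $S$ has fewer than $2\tau$ possibilities. There are thus at most $(2\tau)^{|S|}q^{W-\omega}$ such assignments. The size of $\Gamma$ does not depend on $q$, and $|\Sigma|=\Omega(q^W)$. The number of gates is therefore at least $q^\omega/(\log q)^{O(1)}$.

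Given $d$, choose the largest even $b$ with $d_0=2a+b=(\Delta+1)b\le d$. Add $d-d_0<2(\Delta+1)$ variables with one value each, which do not affect the argument. Given $m$, choose $q$ with $q^{10k}=\Theta(m)$ so that the clauses and the domains fit, and repeat clauses as needed. Up to logarithmic factors, the lower bound has exponent

$$\frac{\omega}{10k}=\frac a2+0.255b=\left(\frac14+\frac1{200(\Delta+1)}\right)d_0.$$

For large $d$ this exceeds $(1/4+c)d$ with $c=1/(400(\Delta+1))$. ∎

## 4 Application

We close with the geometric problems of [4, 8]. The perimeter of a box is taken to be proportional to the sum of its side lengths.

**Corollary 15** *Fix $d\ge2$, and let $m$ points in $(0,1)^d$ be given. Within the unit cube, an empty anchored box of largest volume or perimeter can be found in $O(m^{5d/16+\log_2d+1})$ time. An empty axis-parallel box of largest perimeter, not necessarily anchored, can be found in $O(m^{5d/8+\log_2d+2})$ time.*

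**Proof.** For anchored boxes, use the clauses of Section 2.1 with costs $-\log z_j$ or $1-z_j$. Logarithms need not be computed, since the algorithm can multiply side lengths and take maxima instead.

For a general box $\prod_j(u_j,z_j)$, use the $2d$ nonnegative variables $u_j$ and $1-z_j$, and minimize their sum. The box misses $p_i$ exactly when $u_j\ge p_{ij}$ or $1-z_j\ge1-p_{ij}$ for some $j$. An optimum has all its variables in $[0,1]$. It also has $u_j\le z_j$, because otherwise lowering $u_j$ to $z_j$ would preserve every clause. Now apply Theorem 9 with $2d$ variables. ∎

The corresponding exponents in [4] are about $5d/12$ and $5d/6$. The corollary does not cover the volume of a general box, whose logarithm is not a sum of costs of single variables.
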